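# BETA KERNEL DENSITY ESTIMATORS ON CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Beta kernels are used on intervals, and their Dirichlet analogues on simplices. We ask what the beta kernel of a disc, of a pentagon or of any other convex body is. We prove that three elementary properties of beta kernels determine, on every convex body, a family of kernels that is unique up to the choice of bandwidths. It is built from the solution of the toric Kähler–Einstein equation, and it gives a nonnegative estimator which is free of boundary effect. We then compute the order of the $L^p$ risk of this estimator over Hölder classes. On every body, it is minimax for regularities $\beta\le2$ when $p\le 3$, and it is not minimax when $\beta>2$ or $p\ge4$. For $3<p<4$ we give a necessary and sufficient condition, which depends on the shape of the body.

## 1. Introduction

This paper extends beta kernel estimators to densities with an arbitrary bounded convex support.

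Chen (1999) estimates a density on $[0,1]$ at the point $t$ with the kernel proportional to $x^{t/b}(1-x)^{(1-t)/b}$. This kernel is nonnegative, and its bias keeps the same order up to the endpoints. Bertin and Klutchnikoff (2010) found what this costs: the estimator misses the minimax rate for regularities $\beta>2$ and for $L^p$ losses with $p\ge4$. The analogue on the simplex is the Dirichlet kernel (Aitchison and Lauder (1985), Ouimet and Tolosana-Delgado (2022)). Bertin, Genest, Klutchnikoff and Ouimet (2023) obtained the same two obstructions for it. Correcting the positive result of the earlier paper, they also proved that it is minimax for $\beta\le2$ when $p<3$, or when $3\le p<4$ and $\beta>2d(p-3)/(p-2)$. Ouimet (2026) treats gamma kernels on the half-line.

All these works rest on an explicit formula for the kernel and on Stirling's formula. On other domains one can use local polynomial estimators, whose kernels change sign (Bertin, Klutchnikoff and Ouimet (2025), Bertin and Klutchnikoff (2026)). To our knowledge, it has not been asked whether a general convex body has a beta kernel, nor whether the exponent $4$ is special to beta integrals.

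Our framework is the following. Let $\Omega\subset\mathbb R^d$ be a convex body, that is, a nonempty bounded open convex set. We normalize it to have volume $|\Omega|=1$ and barycentre $0$, and we set $\varrho=\sup_\Omega|x|$. We observe i.i.d. variables $X_1,\dots,X_n$ with density $f\in\Sigma(\beta,L)$. This class consists of the densities on $\Omega$ whose partial derivatives of order $m=\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-m$ and constant $L>0$. For $1\le p<\infty$, put
$$R_n(\tilde f)=\sup_{f\in\Sigma(\beta,L)}\big(E_f\|\tilde f-f\|_p^p\big)^{1/p}.$$
The minimax risk is of order $\varphi_n=n^{-\beta/(2\beta+d)}$. The lower bound is the classical one (Ibragimov and Hasminskii (1981)), applied in a cube inside $\Omega$. The upper bound is attained by the signed kernel which reproduces polynomials of degree $m$ on $t+h(\Omega-t)\subset\Omega$.

Chen's kernels form an exponential family in $t$, their mode is $t$, and their mean is an affine function of $t$. Theorem 1 classifies the families with these three properties on any convex body. Theorem 2 replaces Stirling's formula: it gives the size of the kernels up to the boundary, with constants depending only on $d$. Theorem 3 gives the order of the risk. Theorems 4 and 5 say when the estimator is minimax.

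Several ideas come from earlier work. Computing a mean by integration by parts, and characterizing a family by the linearity of that mean, is the method of Diaconis and Ylvisaker (1979) for conjugate priors. Equations of the type (2.1) below occur in that theory (see Consonni and Veronese (1992), Casalis (1996)). There the unknown must be a log-Laplace transform, a constraint which is absent here. Zelditch (2009) used toric Kähler potentials to define Bernstein polynomials on Delzant polytopes, and Fathi (2019) used moment maps to construct Stein kernels.

Section 2 defines the estimators and states the results. The proofs are in Section 3.

## 2. Main results

We need three known facts. They hold for every convex body $\Omega$ with barycentre $0$, whatever its volume.

**(F1)** There is a smooth convex function $\psi$ on $\mathbb R^d$, unique up to translation of the variable, such that $\nabla\psi$ is a diffeomorphism of $\mathbb R^d$ onto $\Omega$ and
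$$\det\nabla^2\psi=e^{-\psi}.\tag{2.1}$$
Moreover, $\psi(y)-\sup_{x\in\Omega}x\cdot y$ is bounded. See Berman and Berndtsson (2013, Theorem 1.1), which extends Wang and Zhu (2004).

**(F2)** If $\tilde\psi$ is a finite convex function and $\nabla\tilde\psi$ maps the measure $e^{-\tilde\psi}dy$ to Lebesgue measure on $\Omega$, then $\tilde\psi$ is a translate of $\psi$ (Cordero-Erausquin and Klartag (2015)).

**(F3)** $\Delta\psi\le2\varrho^2$ on $\mathbb R^d$ (Klartag (2014, Theorem 1.1)).

**Definition 1.** *Let $\Phi$ be the Legendre transform of $\psi$, and for $t,x\in\Omega$ set*
$$D(t,x)=\Phi(t)-\Phi(x)-\nabla\Phi(x)\cdot(t-x).$$
*For $b>0$, the beta kernel of $\Omega$ and the associated estimator are*
$$K_{t,b}(x)=\frac{e^{-D(t,x)/b}}{\int_\Omega e^{-D(t,z)/b}\,dz},\qquad \hat f_b(t)=\frac1n\sum_{k=1}^nK_{t,b}(X_k).$$

**Remark 1.** Translating $\psi$ does not change $D$. So the kernel depends only on $\Omega$, and it is equivariant under linear maps. On a simplex with barycentric coordinates $x_0,\dots,x_d$, one has $\Phi=(d+1)\sum x_i\log x_i$ up to a constant, and $K_{t,b}(x)\propto\prod x_i^{(d+1)t_i/b}$. This is the Dirichlet kernel with bandwidth $b/(d+1)$, and Chen's kernel when $d=1$. In general (2.1) must be solved once for the given body; see Bonnet and Rubinstein (2026) for numerical methods.

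The first theorem justifies the name. For a family $(K_t)_{t\in\Omega}$ of probability densities on $\Omega$, consider the following properties.

**(B1)** $K_t(x)=c(t)\exp(t\cdot T(x)-U(x))$ for all $t,x\in\Omega$, for some functions $c$, $T$, $U$.

**(B2)** $K_t(x)<K_t(t)$ whenever $x\ne t$.

**(B3)** The mean of $K_t$ is an affine function of $t$.

No continuity of $T$ or $U$ is assumed.

**Theorem 1.**

*i) For every $b>0$, the family $(K_{t,b})_{t\in\Omega}$ satisfies (B1)–(B3). The mean of $K_{t,b}$ is $t/(1+b)$.*

*ii) Conversely, let $(K_t)$ satisfy (B1)–(B3). Then, in suitable linear coordinates, $\Omega=\Omega_1\times\dots\times\Omega_k$ with $k\geq1$, and*
$$K_t(x)=\prod_{j=1}^kK^{(j)}_{t_j,b_j}(x_j),$$
*where $K^{(j)}$ is the beta kernel of $\Omega_j$ and $b_j>0$. In particular, if $\Omega$ is not linearly equivalent to a product, then $K_t=K_{t,b}$ for some $b>0$.*

The role of $(t(1-t))^{-1/2}$ on the interval is now played by
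$$w(x)=\big(\det\nabla^2\Phi(x)\big)^{1/2}=e^{\psi(\nabla\Phi(x))/2}.$$

**Theorem 2.** *Let $t\in\Omega$ and $0<b\le1$. Then $\int_\Omega|x-t|^2K_{t,b}(x)dx\le2\varrho^2b$. Moreover, put*
$$H_{t,b}=b^{-d/2}\,w\Big(\frac t{1+b}\Big).$$
*There are constants $c,C>0$, depending only on $d$, such that $K_{t,b}\le CH_{t,b}$ on $\Omega$, and $K_{t,b}\ge cH_{t,b}$ on a set of volume at least $c/H_{t,b}$.*

These bounds match, so they give the order of the risk. It involves the body only through the integrals
$$J_b(q)=\int_\Omega w\Big(\frac t{1+b}\Big)^qdt.$$

**Theorem 3.** *Let $\beta>0$, $\bar\beta=\min(\beta,2)$ and $N=nb^{d/2}$. The following bounds hold uniformly in $n\ge1$ and $0<b\le1$. If $p\ge2$, then*
$$R_n(\hat f_b)^p\asymp b^{p\bar\beta/2}+N^{-p/2}J_b(p/2)+N^{1-p}J_b(p-1).$$
*If $1\le p<2$, then*
$$c\big(b^{\bar\beta/2}+\min(1,N^{-1/2})\big)\le R_n(\hat f_b)\le C\big(b^{\bar\beta/2}+N^{-1/2}\big).$$

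Let $\pi_n=\varphi_n^{-1}\inf_{0<b\le1}R_n(\hat f_b)$. We call the estimator *minimax* if $\pi_n$ is bounded. The next theorem holds for every convex body.

**Theorem 4.**

*i) Let $\beta\le2$. Assume that $p\le3$, or that $3<p<4$ and $\beta>d(p-3)/(p-2)$. Then $R_n(\hat f_{b_n})=O(\varphi_n)$ for $b_n=n^{-2/(2\beta+d)}$.*

*ii) If $\beta>2$ or $p\ge4$, then $\pi_n\to\infty$.*

*iii) If $p=4$ and $d/2<\beta\le2$, then $\pi_n\asymp(\log n)^{d\beta/(4\beta+2d)}$.*

For example, take twice differentiable densities ($\beta=2$) on any convex body of dimension at most four. Then the estimator is minimax exactly when $p<4$. In the cases not covered by Theorem 4, the shape of the body matters.

**Theorem 5.** *Let $\beta\le2$ and $3<p<4$. The estimator is minimax if and only if*
$$J_b(p-1)=O\big(b^{-\beta(p-2)/2}\big)\quad\text{as }b\to0.\tag{2.2}$$
*On a polytope, (2.2) fails when $\beta<d(p-3)/(p-2)$. If $d\ge2$, the condition $\beta>(p-3)/(p-2)$ is necessary for (2.2) on every body, and it is sufficient on an ellipsoid.*

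The exponent $4$ has a short explanation. The standard deviation of $\hat f_b$ has the profile $w^{1/2}$, and (2.1) gives
$$\int_\Omega w^{p/2}dx=\int_{\mathbb R^d}e^{(p/4-1)\psi}dy.$$
The right-hand side is finite for $p<4$ because $\psi$ grows linearly. At $p=4$ it is the volume of $\mathbb R^d$. Neither fact depends on the boundary of $\Omega$.

For $d=1$, the logarithmic exponent in Theorem 4 iii) is a quarter of the one displayed in Section 3.2 of Bertin and Klutchnikoff (2010). A $p$-th root is omitted there, which does not affect their conclusion. On polytopes, Theorems 4 and 5 give an explicit answer except when $\beta=d(p-3)/(p-2)$. That case is decided by (2.2), but we have not evaluated the criterion there.

## 3. Proofs

The letters $c,C$ denote positive constants which may vary between occurrences, and $a\asymp a'$ means $ca\le a'\le Ca$. In Subsections 3.2, 3.5 and 3.6 the constants depend only on $d$. In the risk bounds they may also depend on $\Omega,\beta,L,p,q$, but not on $n$, $b$ or $t$.

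For $a\in\Omega$ and $u>0$, set
$$y_a=\nabla\Phi(a),\qquad v_a(y)=\psi(y)-a\cdot y+\Phi(a),\qquad S_a(u)=\{v_a\le u\}.$$
The function $v_a$ is convex and nonnegative, vanishes only at $y_a$, and grows linearly at infinity. We have $D(t,x)=v_t(y_x)$. By convexity,
$$|S_a(ku)|\le k^d|S_a(u)|\qquad(k\ge1).\tag{3.1}$$
The definitions also give, for $a,s\in\Omega$,
$$v_a(y)=v_s(y)-(a-s)\cdot(y-y_s)+D(a,s).\tag{3.2}$$

### 3.1 Proof of Theorem 1

*Proof of i).* Properties (B1) and (B2) follow from $D(t,x)=v_t(y_x)$. Let $\xi$ have density $K_{t,b}$, and put $s=t/(1+b)$ and $\kappa=1+1/b$. By (2.1), the variable $Y=\nabla\Phi(\xi)$ has a density proportional to $e^{-v_t/b-\psi}$, hence to $e^{-\kappa v_s}$. Now $\nabla v_s(Y)=\xi-s$, and the first two derivatives of $\psi$ are bounded. Integration by parts and (F3) therefore give
$$E\xi=s,\qquad \kappa\,E|\xi-s|^2=E\Delta\psi(Y)\le2\varrho^2.\tag{3.3}$$

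*Proof of ii).* We proceed in three steps.

**a.** Put $\Phi_0(t)=t\cdot T(t)-U(t)$. By (B2),
$$\Phi_0(t)\ge t\cdot T(x)-U(x),\quad\text{with equality only if }x=t.\tag{3.4}$$
Thus $\Phi_0$ is convex on $\Omega$. The function $\psi_0(y)=\sup_{t\in\Omega}(t\cdot y-\Phi_0(t))$ is finite, convex and Lipschitz. It tends to $+\infty$ at infinity because $0\in\Omega$.

By (3.4), $U=\psi_0\circ T$, and the convex set $\partial\psi_0(T(x))$ meets the open set $\Omega$ exactly at $x$. So this set equals $\{x\}$. In other words, $\psi_0$ is differentiable at $T(x)$ and
$$\nabla\psi_0(T(x))=x\qquad(x\in\Omega).\tag{3.5}$$
Also $T(x)\in\partial\Phi_0(x)$, so $T=\nabla\Phi_0$ almost everywhere and $T$ is measurable.

**b.** Let $\nu$ be the image under $T$ of Lebesgue measure on $\Omega$, and let $g=e^{-\psi_0}\nu$. Write the mean of $K_t$ as $At+a$. Then (B3) reads
$$\int e^{t\cdot y}(\nabla\psi_0(y)-a)\,g(dy)=At\int e^{t\cdot y}g(dy),\qquad t\in\Omega.$$
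Both sides extend holomorphically to $\Omega+i\mathbb R^d$. Taking $t$ purely imaginary, we obtain, in the sense of distributions,
$$(\nabla\psi_0-a)\,g=-A\nabla g.$$
If $\theta^\top A=0$, this identity and (3.5) give $\theta\cdot(x-a)=0$ for almost all $x\in\Omega$, so $\theta=0$. Hence $A$ is invertible, and $|\nabla g|\le Cg$ as measures.

The convolutions of $g$ with Gaussian densities therefore have uniformly Lipschitz logarithms. By the Arzelà–Ascoli theorem, $g$ has a positive density with Lipschitz logarithm. Thus $\nu=e^{-V}dy$, where $V$ is Lipschitz and
$$\nabla V=G\nabla\psi_0-A^{-1}a,\qquad G=A^{-1}-I.$$
We have $\int\nabla V\,d\nu=0$ and $\int\nabla\psi_0\,d\nu=\int_\Omega x\,dx=0$. Hence $a=0$.

**c.** It follows that $G\nabla^2\psi_0=\nabla^2V$ is a symmetric matrix of distributions. Let $\Gamma$ be the integral of $\nabla^2\psi_0$ against a Gaussian density. It is positive definite, since otherwise $\psi_0$ would be affine along a line. As $G\Gamma$ is symmetric, $G$ is similar to the symmetric matrix $\Gamma^{-1/2}(G\Gamma)\Gamma^{-1/2}$.

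A linear change of the variable $x$ preserves (B1)–(B3) and conjugates $G$. We may therefore assume that $G$ is block diagonal, with blocks $b_1I,\dots,b_kI$ and distinct real numbers $b_j$. The symmetry of $G\nabla^2\psi_0$ then forces the off-diagonal blocks of $\nabla^2\psi_0$ to vanish. Hence
$$\psi_0(y)=\sum_{j=1}^k\psi_j(y_j),\qquad V(y)=\sum_{j=1}^kb_j\psi_j(y_j)+\text{const}.$$
Each $\psi_j$ tends to $+\infty$ and $e^{-V}$ is integrable, so $b_j>0$.

By (3.5), Lebesgue measure on $\Omega$ is the image of $\nu$ under $\nabla\psi_0$, so it is a product measure. Thus $\Omega=\prod\Omega_j$, each $\Omega_j$ has barycentre $0$, and $\nabla\psi_j$ maps $e^{-b_j\psi_j}dy_j$ to a multiple of Lebesgue measure on $\Omega_j$. By (F2), the function $b_j\psi_j(\cdot/b_j)$ is, up to an additive constant, a solution of (2.1) for $\Omega_j$.

Let $\Phi_j$ and $D_j$ be associated with this solution as in Definition 1. By (3.5), $b_jT_j(x)=\nabla\Phi_j(x_j)$. So $t\cdot T(x)-U(x)$ and $-\sum_jD_j(t_j,x_j)/b_j$ differ by a function of $t$ alone. This proves ii). ∎

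### 3.2 Proof of Theorem 2

By (3.3), $E|\xi-t|^2\le2\varrho^2/\kappa+\varrho^2/\kappa^2\le2\varrho^2b$.

The other bounds come from two lemmas, proved in Subsections 3.5 and 3.6. The first is the standard volume estimate for sections of a solution of a Monge–Ampère equation (see Gutiérrez (2001)). Its two halves match only where $\psi$ has bounded oscillation.

**Lemma 1.** *Let $S=S_a(u)$, and let $Q\subset S$ be compact and convex with nonempty interior. Then*
$$|S|^2\ge c\,u^d\exp\big(\min_S\psi\big),\qquad |Q|^2\le C\,u^d\exp\big(\max_Q\psi\big).$$

The second lemma is the main step. It controls this oscillation however close $t$ is to the boundary.

**Lemma 2.** *For all $t\in\Omega$ and $0<b\le3$, one has $D\big(t,\tfrac t{1+b}\big)\le Cb$.*

Put $s=t/(1+b)$ and $\ell(y)=s\cdot(y-y_s)$. Then
$$\psi=2\log w(s)+\ell+v_s.\tag{3.6}$$
Let $s'=s/(1+b)$. Lemma 2, applied with $b$ and with $2b+b^2$, gives $D(t,s)\le Cb$ and $D(t,s')\le Cb$. Since $t-s=(1+b)(s-s')$,
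$$D(t,s')=D(t,s)+D(s,s')+(1+b)(s-s')\cdot(y_s-y_{s'}).$$
The last scalar product equals $D(s,s')+D(s',s)$. Therefore $D(s',s)\le Cb$ as well. Now use (3.2) with $a=t$ and with $a=s'$. As $v_t\ge0$ and $v_{s'}\ge0$, we get
$$-2v_s/b-C\le\ell\le v_s/b+C\qquad\text{on }\mathbb R^d.\tag{3.7}$$

Let $S=S_s(b)$. From (3.6), (3.7) and Lemma 1,
$$\sup_S|\psi-2\log w(s)|\le C,\qquad |S|\asymp b^{d/2}w(s).\tag{3.8}$$
Since $1\le\kappa b\le2$, inequality (3.1) shows that $\int e^{-\kappa v_s}dy\asymp|S|$. Using the density of $Y$ found in Subsection 3.1, we obtain
$$K_{t,b}(\nabla\psi(y))=\frac{e^{\psi(y)-\kappa v_s(y)}}{\int e^{-\kappa v_s}}\asymp H_{t,b}\,e^{\ell(y)-v_s(y)/b}.$$
By (3.7), the last exponential is bounded above on $\mathbb R^d$ and bounded below on $S$. Finally, $|\nabla\psi(S)|=\int_Se^{-\psi}\asymp1/H_{t,b}$ by (3.8). ∎

### 3.3 Proof of Theorem 3

Write $\hat f_b(t)-f(t)=B_t+Z_t$, where $B_t=Ef(\xi)-f(t)$ is the bias and $Z_t$ is centred. By Jensen's inequality and the triangle inequality,
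$$E|\hat f_b(t)-f(t)|^p\asymp|B_t|^p+E|Z_t|^p.$$
We use two more lemmas, proved in Subsections 3.7 and 3.8.

**Lemma 3.** *For $0<b\le1$, $\ \sup_{f\in\Sigma(\beta,L)}\int_\Omega|B_t|^pdt\asymp b^{p\bar\beta/2}$.*

**Lemma 4.** *Let $0<b\le1$ and $\Lambda=\log(e/b)$. One has $\inf_\Omega w>0$, and $J_b(q)$ is nonincreasing in $b$ for $q>0$. Moreover:*

*i) $J_b(q)\asymp1$ for $0<q<2$, and $J_b(2)\asymp\Lambda^d$.*

*ii) For $q>2$,*
$$c\,b^{-(q-2)/2}\Lambda^{(d-1)q/2}\le J_b(q)\le C\,b^{-d(q-2)/2}\Lambda^{d(q-1)}.$$

*iii) For $q>2$, the lower bound in ii) is the order of $J_b(q)$ on an ellipsoid. On a polytope, $J_b(q)\ge cb^{-d(q-2)/2}$.*

Let $\eta=K_{t,b}(X_1)-EK_{t,b}(X_1)$. For $q\ge2$, the two-sided inequality of Rosenthal (1970) states that
$$E|Z_t|^q\asymp(E\eta^2/n)^{q/2}+n^{1-q}E|\eta|^q.$$
Theorem 2 gives $\int K_{t,b}^q\asymp H_{t,b}^{q-1}$. The class $\Sigma(\beta,L)$ is uniformly bounded (see Subsection 3.7), so $E|\eta|^q\le CH_{t,b}^{q-1}$. With $\delta=H_{t,b}/n=w(t/(1+b))/N$, this yields
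$$E|Z_t|^q\le C(\delta^{q/2}+\delta^{q-1}).\tag{3.9}$$
For $p\ge2$, we integrate (3.9) with $q=p$. For $p<2$, we use $E|Z_t|^p\le(EZ_t^2)^{p/2}$ and Lemma 4 i). Together with Lemma 3, this proves the upper bounds.

For the lower bounds, take $f=1$, so that $\eta=K_{t,b}(X_1)-1$. Since $H_{t,b}\ge cb^{-d/2}$, there is $b_0>0$ such that $E|\eta|^q\ge cH_{t,b}^{q-1}$ for $b\le b_0$ and $q\in\{2,\max(p,2)\}$. For these $b$ and $q$, inequality (3.9) can be reversed. This settles the case $p\ge2$. For $p<2$, Hölder's inequality gives
$$E|Z_t|\ge\frac{(EZ_t^2)^{3/2}}{(EZ_t^4)^{1/2}}\ge c\min(1,\delta^{1/2})\ge c\min(1,N^{-1/2}).$$
Finally, if $b>b_0$, all the terms in the claimed lower bounds are bounded, while $R_n(\hat f_b)\ge c$ by Lemma 3. ∎

### 3.4 Proofs of Theorems 4 and 5

For every $p\geq1$, Theorem 3 and $\inf w>0$ imply
$$R_n(\hat f_b)\ge c\big(b^{\bar\beta/2}+\min(1,N^{-1/2})\big).\tag{3.10}$$
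If $\beta>2$, the right-hand side is at least $cn^{-2/(4+d)}$, so $\pi_n\to\infty$.

From now on, let $\beta\le2$. If $b\asymp b_n$, then $N\asymp b^{-\beta}$ and $\varphi_n\asymp b^{\beta/2}$. Theorem 3 then gives $R_n(\hat f_b)\asymp\varphi_n$ for $p<2$. For $p\ge2$ it gives
$$\big(R_n(\hat f_b)/\varphi_n\big)^p\asymp1+J_b(p/2)+b^{\beta(p-2)/2}J_b(p-1).\tag{3.11}$$
By Lemma 4, this is bounded under the assumptions of Theorem 4 i). It is also bounded if $3<p<4$ and (2.2) holds.

Conversely, suppose that $R_n(\hat f_b)=O(\varphi_n)$ along a sequence of values of $n$, for some $b=b(n)$. Then (3.10) forces $b(n)\asymp b_n$, so (3.11) is bounded along that sequence. For $p\ge4$ this is impossible, since $J_b(p/2)\ge cJ_b(2)\to\infty$. This proves Theorem 4 ii).

If $3<p<4$ and $\pi_n$ is bounded, the same argument gives (2.2) along a full sequence $b(n)\asymp b_n$. Since $J_b$ is monotone in $b$, (2.2) follows. The other assertions of Theorem 5 follow from Lemma 4 ii) and iii) with $q=p-1$.

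Finally, let $p=4$. The first two terms in Theorem 3 are of orders $b^{2\beta}$ and $n^{-2}b^{-d}\Lambda^d$. The first increases with $b$ and the second decreases. At $b_*=(n^{-2}\log^dn)^{1/(2\beta+d)}$, both are of order $b_*^{2\beta}$. At this point the third term is at most $b_*^{3\beta-d/2}$ times a power of $\log n$, which is negligible when $\beta>d/2$. Hence $\pi_n\asymp b_*^{\beta/2}/\varphi_n$, which is Theorem 4 iii). ∎

### 3.5 Proof of Lemma 1

By (2.1), $|\nabla v_a(F)|=\int_Fe^{-\psi}$ for every Borel set $F$. For a centred ellipsoid $\mathcal E$ with polar $\mathcal E^\circ$, the product $|\mathcal E||\mathcal E^\circ|$ depends only on $d$.

By John's theorem, $z+\mathcal E\subset S\subset z+d\mathcal E$ for some $z$ and $\mathcal E$. Then $S-y_a\subset2d\mathcal E$. Let $\theta$ be interior to $\frac u{2d}\mathcal E^\circ$. The function $v_a(y)-\theta\cdot(y-y_a)$ vanishes at $y_a$ and is positive on $\partial S$, so it has a critical point in $S$. Hence
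$$\Big(\frac u{2d}\Big)^d|\mathcal E^\circ|\le|\nabla v_a(S)|\le|S|\exp(-\min_S\psi).$$
Since $|\mathcal E|\le|S|$, this is the first inequality.

Now choose $z+\mathcal E\subset Q\subset z+d\mathcal E$. Since $0\le v_a\le u$ on $z+\mathcal E$, convexity gives $\nabla v_a(z+\mathcal E/2)\subset2u\mathcal E^\circ$. Hence
$$2^{-d}|\mathcal E|\exp(-\max_Q\psi)\le(2u)^d|\mathcal E^\circ|.$$
Since $|Q|\le d^d|\mathcal E|$, this is the second inequality. ∎

### 3.6 Proof of Lemma 2

Define $s$ and $\ell$ as in (3.6). For $0\le\lambda\le1$, set
$$a_\lambda=\lambda s+(1-\lambda)t,\qquad\gamma(\lambda)=D(a_\lambda,s)/b,\qquad W=1+\gamma(0).$$
The function $\gamma$ is continuous and nonnegative, and $\gamma(1)=0$. We must bound $W$. We shall do so by bounding it in terms of its own logarithm.

Since $a_\lambda-s=(1-\lambda)bs$, identity (3.2) becomes
$$v_{a_\lambda}=v_s-(1-\lambda)b\,\ell+b\,\gamma(\lambda).\tag{3.12}$$
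Taking $\lambda=0$ and using $v_t\ge0$, we get
$$\ell\le v_s/b+\gamma(0).\tag{3.13}$$

**a.** By (3.13), $\ell\le W$ on $S_s(b)$. Let $Q=y_s+(S_s(b)-y_s)/W$. On $Q$ we have $\ell\le1$ and $v_s\le b/W$, so $\psi\le2\log w(s)+4$ by (3.6). The second inequality of Lemma 1, with $u=b/W$, gives
$$|S_s(b)|^2=W^{2d}|Q|^2\le C(bW)^dw(s)^2.$$

**b.** Fix $0<\lambda\le1/2$ and let $S'=S_{a_\lambda}(\lambda b)$. On $S'$, relations (3.12) and (3.13) give
$$\lambda b\ge v_{a_\lambda}\ge\lambda v_s-b\gamma(0).$$
Thus $S'\subset S_s(bW/\lambda)$. By (3.1) and step a,
$$|S'|^2\le C(W/\lambda)^{2d}(bW)^dw(s)^2.\tag{3.14}$$

**c.** On $S'$ we also have, by (3.12),
$$\lambda b\ge v_{a_\lambda}-v_{a_{2\lambda}}=-\lambda b\,\ell+b\big(\gamma(\lambda)-\gamma(2\lambda)\big).$$
So $\ell\ge(\gamma(\lambda)-\gamma(2\lambda))/\lambda-1$ on $S'$. Since $\psi\ge2\log w(s)+\ell$, the first inequality of Lemma 1 gives
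$$|S'|^2\ge c(\lambda b)^dw(s)^2\exp\Big(\frac{\gamma(\lambda)-\gamma(2\lambda)}\lambda\Big).\tag{3.15}$$

When we compare (3.14) and (3.15), both $b$ and $w(s)$ cancel. We obtain
$$\gamma(\lambda)-\gamma(2\lambda)\le\lambda\big(C+3d\log(W/\lambda)\big).$$
Summing over $\lambda=2^{-k}$, $k\ge1$, gives $W-1\le C+3d\log W$. As $W$ is finite, it is bounded by a constant depending only on $d$. ∎

### 3.7 Proof of Lemma 3

Let $f\in\Sigma(\beta,L)$. Its Taylor polynomial of degree $m$ at $0$ is within $CL$ of $f$ on $\Omega$. This polynomial is therefore bounded in $L^1(\Omega)$, so its coefficients are bounded. Hence $f$ and its derivatives up to order $m$ are bounded uniformly over the class.

If $\beta\le1$, then $|B_t|\le LE|\xi-t|^\beta$. If $\beta>1$, Taylor's formula gives
$$|B_t|\le C\big(|E\xi-t|+E|\xi-t|^{\bar\beta}\big).$$
In both cases, Theorems 1 and 2 give $|B_t|\le Cb^{\bar\beta/2}$ for all $t\in\Omega$.

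For the lower bound, it suffices to treat $p=1$. For small $\varepsilon>0$, the density $1+\varepsilon x_1$ belongs to the class, and its bias is $-\varepsilon bt_1/(1+b)$. This settles the case $\beta\ge2$, and the case where $b$ is bounded away from $0$.

Now let $\beta<2$ and $b\to0$. Put $e_b(x)=\exp(ix_1/\sqrt b)$. If $h$ is the real or the imaginary part of $e_b$, then
$$1+\varepsilon b^{\beta/2}\Big(h-\int_\Omega h\Big)\in\Sigma(\beta,L)$$
for some $\varepsilon>0$ independent of $b$.

Fix $t$ and put $\Gamma=\nabla^2\psi(y_t)$. The density of $(Y-y_t)/\sqrt b$ at $z$ is proportional to
$$\exp\big(-v_t(y_t+\sqrt bz)/b-\psi(y_t+\sqrt bz)\big).$$
This expression converges to $\exp(-z^\top\Gamma z/2-\psi(y_t))$. By convexity of $v_t$, it is dominated by $C_te^{-c_t|z|}$. So $(Y-y_t)/\sqrt b$ converges in law to $\mathcal N(0,\Gamma^{-1})$. Since $\xi=\nabla\psi(Y)$, the variable $(\xi-t)/\sqrt b$ converges in law to $\mathcal N(0,\Gamma)$. Consequently,
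$$|Ee_b(\xi)-e_b(t)|\to1-e^{-\Gamma_{11}/2}>0.$$
By Fatou's lemma, $\int_\Omega|Ee_b(\xi)-e_b(t)|dt\ge c$ for small $b$. One of the two densities above therefore satisfies $\int_\Omega|B_t|dt\ge cb^{\beta/2}$. ∎

### 3.8 Proof of Lemma 4

Since $\psi$ is bounded below, $\inf w>0$. Since $2\log w(x)=x\cdot\nabla\Phi(x)-\Phi(x)$, we have
$$2x\cdot\nabla\log w(x)=x^\top\nabla^2\Phi(x)x>0\qquad(x\neq0).$$
So $w$ increases strictly along rays from $0$, and $J_b(q)$ is nonincreasing in $b$. It is finite and positive, so it suffices to consider small $b$.

Let $\mathcal Y=\nabla\Phi(\Omega/(1+b))$. By (2.1),
$$J_b(q)=(1+b)^d\int_{\mathcal Y}e^{(q/2-1)\psi}dy,\qquad\int_{\mathbb R^d\setminus\mathcal Y}e^{-\psi}dy=1-(1+b)^{-d}\le db.\tag{3.16}$$
By (F1), $\psi$ is within a constant of a function which is homogeneous of degree one and positive away from $0$. Hence, for large $r$ and fixed $\alpha>0$,
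$$|\{\psi\le r\}|\asymp r^d,\qquad\mu(r):=\int_{\psi\ge r}e^{-\psi}\asymp r^{d-1}e^{-r},\qquad\int_{\psi\le r}e^{\alpha\psi}\asymp r^{d-1}e^{\alpha r}.\tag{3.17}$$
Also $\int e^{-\alpha\psi}<\infty$. This proves i) for $q<2$.

*Upper bounds.* Let $s\in\Omega/(1+b)$. By (3.8), $S_s(b)\subset\{\psi\le2\log w(s)+C\}$. Comparing volumes gives $b^{d/2}w(s)\le C\log^d(e+w(s))$, and so
$$w(s)\le Cb^{-d/2}\Lambda^d.$$
Thus $\mathcal Y\subset\{\psi\le C\Lambda\}$, and $J_b(2)\le C\Lambda^d$. For $q>2$, it follows that $J_b(q)\le(Cb^{-d/2}\Lambda^d)^{q-2}J_b(2)$, which is the upper bound in ii).

*Lower bounds.* By (3.16), the set $\{\psi\le\Lambda\}\setminus\mathcal Y$ has volume at most $e^\Lambda db=ed$. Hence $J_b(2)\ge c\Lambda^d$.

Next, choose $r$ with $\mu(r)=2db$. By (3.17), $e^r\asymp\Lambda^{d-1}/b$. By (3.16), the integral of $e^{-\psi}$ over $\mathcal Y\cap\{\psi\ge r\}$ is at least $db$. So $J_b(q)\ge db\,e^{qr/2}$, which is the lower bound in ii).

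*Ellipsoids.* By equivariance, we may assume that $\Omega$ is a ball, and then $w$ is radial. As $w$ increases along rays, $\mathcal Y=\{\psi<r\}$ for some $r$, and $\mu(r)\asymp b$. By (3.17), for $q>2$,
$$J_b(q)\asymp r^{d-1}e^{(q/2-1)r}\asymp b\,e^{qr/2}\asymp b^{-(q-2)/2}\Lambda^{(d-1)q/2}.$$

*Polytopes.* Let $x_*$ be a vertex, and choose $\theta$ such that $\theta\cdot(x-x_*)\ge|x-x_*|$ on $\Omega$. If $|t-x_*|\le b$, then by (3.3),
$$E|\xi-x_*|\le\theta\cdot\Big(\frac t{1+b}-x_*\Big)\le Cb.$$
By Markov's inequality, half of the mass of $K_{t,b}$ lies in a ball of radius $2Cb$. Hence $\sup K_{t,b}\ge cb^{-d}$, and Theorem 2 gives $w(t/(1+b))\ge cb^{-d/2}$. These points $t$ form a set of volume at least $cb^d$. Therefore $J_b(q)\ge cb^{-d(q-2)/2}$. ∎

## References

Aitchison, J. and Lauder, I. J. (1985). Kernel density estimation for compositional data. *J. Roy. Statist. Soc. Ser. C*, **34**, 129–137.

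Berman, R. J. and Berndtsson, B. (2013). Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. *Ann. Fac. Sci. Toulouse Math.*, **22**, 649–711.

Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. *J. Multivariate Anal.*, **195**, 105158.

Bertin, K. and Klutchnikoff, N. (2010). Minimax properties of beta kernel density estimators. arXiv:1001.2477.

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Bertin, K., Klutchnikoff, N. and Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. *Bernoulli*, **31**.

Bonnet, G. and Rubinstein, Y. A. (2026). Quantitative stability and numerical resolution of the moment measure problem. arXiv:2604.09914.

Casalis, M. (1996). The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$. *Ann. Statist.*, **24**, 1828–1854.

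Chen, S. X. (1999). Beta kernel estimators for density functions. *Comput. Statist. Data Anal.*, **31**, 131–145.

Consonni, G. and Veronese, P. (1992). Conjugate priors for exponential families having quadratic variance functions. *J. Amer. Statist. Assoc.*, **87**, 1123–1127.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.*, **268**, 3834–3866.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.*, **7**, 269–281.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.*, **47**, 2172–2185.

Gutiérrez, C. E. (2001). *The Monge–Ampère Equation.* Birkhäuser, Boston.

Ibragimov, I. A. and Hasminskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

Klartag, B. (2014). Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., **2116**, 231–260.

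Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

Ouimet, F. and Tolosana-Delgado, R. (2022). Asymptotic properties of Dirichlet kernel density estimators. *J. Multivariate Anal.*, **187**, 104832.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, **8**, 273–303.

Wang, X.-J. and Zhu, X. (2004). Kähler–Ricci solitons on toric manifolds with positive first Chern class. *Adv. Math.*, **188**, 87–103.

Zelditch, S. (2009). Bernstein polynomials, Bergman kernels and toric Kähler varieties. *J. Symplectic Geom.*, **7**, 51–76.
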